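\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,amsthm,booktabs,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\wtr}{w_{\mathrm{tr}}}
\newcommand{\wlc}{w_{\mathrm{lc}}}
\allowdisplaybreaks

\title{Sharp Area--Length Bounds for Monocular Satellite Inspection With and Without Loop Closure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much surface a deputy spacecraft with a monocular camera can inspect per unit of distance flown, when every feature has to be ranged as well as seen. A feature is visible from within a distance $r$ and an angle $\alpha<\pi/2$ of its normal. It is ranged by two views whose parallax is at least $\beta$, where $0<\beta\le\pi/2$ and $\beta<2\alpha$. Let $S=\sqrt{\sin^2\alpha-\sin^2(\beta/2)}$. If a feature must stay in the field-of-view (FOV) between the two views, then a three-dimensional path of length $L$ ranges an area of at most $2rSL+5r^2$ on a planar surface. If features can be recognized after leaving the FOV (loop closure) and $\sin(\beta/2)\le(\sqrt3/2)\sin\alpha$, the coefficient $2rS$ becomes $r\sin\alpha+rS$. Both coefficients are optimal. Loop closure therefore recovers exactly half of the sweep width that is lost to monocular ranging. The shortest inspection path is then determined to leading order in two limits: close-range inspection of the smooth parts of a possibly nonconvex chief satellite, and narrow-cone inspection of a smooth convex one. In these limits the loop-closure condition is taken to be strict. In both limits, the least speed at which a team of deputies can finish under a moving Sun is also found, provided each feature has finitely many illumination windows. The model is geometric, and fuel is not optimized.
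\end{abstract}

\section{Introduction}\label{sec:intro}
On-orbit inspection calls for a deputy spacecraft to observe every feature of a chief satellite while respecting range, field-of-view (FOV), illumination, and keep-out constraints. If the only sensor is a monocular camera, one image gives the direction of a feature but not its distance. The distance becomes available after the camera has moved far enough to create parallax. The need to range features therefore competes with the need to cover the surface quickly.

In \cite{Ogri}, this difficulty is treated with a switched distance observer. A dwell-time condition states how long a feature has to remain in the FOV, and a clustering planner supplies goal locations. The analysis assumes that the camera motion is sufficiently exciting, and it does not say what such motion costs. Loop closure and multiagent inspection are proposed there as extensions. Three questions follow from that work. How short can an inspection path be if every feature must be tracked long enough to be ranged? How much is gained by recognizing features that have left the FOV? Can a team gain more by pooling its images?

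Inspection guidance has been designed by information-based optimal control \cite{Nakka}, by reinforcement learning \cite{vanWijk,Carer}, and by illumination-aware selection among passive relative orbits \cite{Valluri}. Loop closure is used for monocular navigation about an unknown spacecraft in \cite{Huc}. These methods produce trajectories and estimates, but they do not identify the best performance that any trajectory can attain.

Bounds of that kind are known when a feature only has to be seen. The area swept by a moving disc is governed by the tube inequality of Hotelling \cite{Hotelling,JS}, and the shortest closed curve from which a whole sphere is visible is found in \cite{GW}. Approximation algorithms exist for mowing a planar region \cite{AFM} and for touring viewing cones in space \cite{Stefas}. For triangulation, constant-factor guarantees for selecting views of a plane are given in \cite{Peng}. A tube inequality does not capture ranging, because ranging is a property of a pair of positions. Turning, diving, and returning to a feature all create parallax, and each could conceivably outperform straight and level flight.

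This paper proves that none of them does. Consider a planar surface, a viewing angle $\alpha<\pi/2$, and a required parallax $\beta\le\pi/2$ with $\beta<2\alpha$. Theorem~\ref{thm:plane} gives the largest area that can be ranged per unit length by any rectifiable paths in space. It does so for continuous tracking and, under the additional condition \eqref{eq:lc}, for loop closure. At the viewing angle $\alpha=\pi/3$ used in \cite{Ogri}, both results hold for every parallax up to a right angle. The key fact is that all features which enter a suitably enlarged footprint at the same instant, and are ranged before leaving it, lie in a set of small diameter. The enlargement is chosen so that changes of altitude bring no net gain. Theorems~\ref{thm:length} and~\ref{thm:sun} give the leading-order optimal length and speed for a general chief satellite, in a close-range limit and, for a convex chief, in a narrow-cone limit. Two ingredients are borrowed: counting entries into a footprint is the upcrossing argument of \cite{JS}, and the treatment of illumination windows follows the flow method for preemptive scheduling \cite{Gale,Horn}.

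\section{Problem Formulation}\label{sec:problem}
\subsection{Motion of the Deputy Spacecraft}
The chief satellite is a compact set $K\subset\R^3$ that is fixed in Hill's frame. The features to be inspected form a set $E\subset\partial K$.
\begin{assumption}\label{ass:chief}
The set $\R^3\setminus K$ is connected, and $E$ is compact with positive area. Near each $p\in E$, the set $K$ is one side of a $C^2$ surface with outward unit normal $\nu(p)$.
\end{assumption}
A deputy is a point that moves along a Lipschitz curve $x(\cdot)$ in Hill's frame. Its length and speed are measured in that frame. Collisions between deputies are ignored. Areas and integrals are understood as outer areas and upper integrals, so that measurability need not be checked.
\begin{remark}
As in \cite{Ogri}, no bound is placed on the thrust. The Clohessy--Wiltshire dynamics are fully actuated, so any piecewise $C^2$ path can be flown, with an arbitrarily brief slowdown at each corner. All lower bounds on length and speed below remain valid under additional thrust or fuel limits.
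\end{remark}

\subsection{Sun Model}
Over a mission interval $[0,T]$, the direction of the Sun is $u_s(t)=(\cos\theta_s(t),\sin\theta_s(t),0)$, where $\dot\theta_s=-n$ and $n$ is the mean motion. A feature $p$ is \emph{lit} at time $t$ if $\langle\nu(p),u_s(t)\rangle>0$ and the ray from $p$ toward the Sun does not meet $K$ again. Let $I(p)\subset[0,T]$ be the set of times at which $p$ is lit. Illumination is imposed only in Section~\ref{sec:sun}, where the following assumption is used.
\begin{assumption}\label{ass:sun}
The set $\{(p,t):t\in I(p)\}$ is relatively open in $E\times[0,T]$, and each $I(p)$ is a nonempty finite union of intervals.
\end{assumption}

\subsection{Camera Model and Ranging of Features}
A feature $p$ is \emph{visible} from $x\ne p$ if the open segment from $p$ to $x$ misses $K$ and
\begin{equation}\label{eq:visible}
\|x-p\|\le r,\qquad \angle\big(x-p,\nu(p)\big)\le\alpha .
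\end{equation}
These are the upper range limit and the angle test of \cite{Ogri}, with the normal taken at the feature itself. The \emph{parallax} of two positions $x$ and $x'$ at $p$ is $\angle(x-p,x'-p)$.
\begin{definition}\label{def:ranged}
A feature is \emph{ranged with loop closure} if it is visible from two positions, on the same path or on different paths, whose parallax is at least $\beta$. It is \emph{ranged by tracking} if the two positions can be chosen on one path so that the feature is also visible at all times between them.
\end{definition}
\begin{remark}
Parallax serves here as a geometric counterpart of the excitation and dwell-time requirements of \cite{Ogri}. If the first position is used as the key frame, the ratio of the baseline to the key-frame distance of the feature is at least $\sin\beta$. This ratio is the second entry of the regressor $\psi_i$ in that paper.
\end{remark}
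\begin{assumption}\label{ass:angles}
The angles satisfy $0<\alpha<\pi/2$, $0<\beta\le\pi/2$, and $\beta<2\alpha$.
\end{assumption}
No parallax larger than $2\alpha$ is possible under \eqref{eq:visible}. The results on loop closure also require
\begin{equation}\label{eq:lc}
\sin(\beta/2)\le\tfrac{\sqrt3}{2}\sin\alpha ,
\end{equation}
which follows from Assumption~\ref{ass:angles} whenever $\sin^2\alpha\ge2/3$.

\subsection{Inspection Objective}
The objective is to range every feature with the least total path length or, when the duration is prescribed, at the least speed. The answers are expressed through the \emph{sweep widths}
\begin{equation}\label{eq:widths}
\wtr\coloneqq2r\sqrt{\sin^2\alpha-\sin^2(\beta/2)},\qquad
\wlc\coloneqq r\sin\alpha+r\sqrt{\sin^2\alpha-\sin^2(\beta/2)} .
\end{equation}
In statements that cover both modes, $w$ stands for $\wtr$ in the case of tracking and for $\wlc$ in the case of loop closure.

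\section{Geometry of Features That Share a Pair of Views}\label{sec:geometry}
In this section and in Section~\ref{sec:plane}, the features lie in the plane $z=0$ and have the upward normal. A position is written as $x=(\xi,z)$ with $\xi\in\R^2$. Lengths are scaled so that $r\cos\alpha=1$. Let
\begin{equation}
\rho\coloneqq r\sin\alpha,\qquad c\coloneqq r\sin(\beta/2),\qquad \eta\coloneqq\sqrt{\rho^2-c^2}.
\end{equation}
Then $r^2=1+\rho^2$, $\wtr=2\eta$, $\wlc=\rho+\eta$, and \eqref{eq:lc} reads $\eta\ge\rho/2$. Assumption~\ref{ass:angles} gives $0<\eta<\rho$ and $2c^2\le r^2$, that is,
\begin{equation}\label{eq:key}
\rho^2-2\eta^2\le1 .
\end{equation}
A feature $p\in\R^2$ can be visible only from the set
\[
V_p\coloneqq\{(\xi,z): z>0,\ \|\xi-p\|\le\rho z,\ \|\xi-p\|^2+z^2\le r^2\}.
\]

To enlarge this set, let $G(z)\coloneqq\rho^2z^2+4\eta^2(1-z)$. Its minimizer on $[0,1]$ is $z_0\coloneqq\min\{1,2\eta^2/\rho^2\}$. Define
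\begin{equation}\label{eq:g}
g(z)\coloneqq\begin{cases}\sqrt{G(z_0)},&z\le z_0,\\ \sqrt{G(z)},&z_0\le z\le1,\\ \rho,&z\ge1,\end{cases}
\qquad W_p\coloneqq\{(\xi,z):\|\xi-p\|\le g(z)\}.
\end{equation}
The boundary of $W_p$ consists of two half-cylinders, joined by a piece of a hyperboloid if $z_0<1$. The following lemma collects the properties for which this shape is chosen.

\begin{lemma}\label{lem:geometry}
Under Assumption~\ref{ass:angles}, the following statements hold.
\begin{enumerate}
\item[(a)] $V_p\subset W_p$ and $\eta<g\le\rho$.
\item[(b)] On $(z_0,1)$, $(g')^2\le1-2\eta^2/g^2$.
\item[(c)] If two points of $V_p\cap W_q$ have parallax at least $\beta$ at $p$, then $\|p-q\|\le2\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $g$ is nondecreasing with maximum $\rho$, and $g(z)\ge\rho z$ for $z\le1$. A point of $V_p$ with $z\ge1$ satisfies $\|\xi-p\|^2\le r^2-1=\rho^2$. Hence $V_p\subset W_p$. If $z_0=1$, then $g\equiv\rho>\eta$ and (b) is vacuous. If $z_0<1$, then $\rho^2-2\eta^2>0$, and on $[z_0,1]$,
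\begin{align*}
0\le gg'&=\rho^2z-2\eta^2\le z(\rho^2-2\eta^2),\\
g^2-2\eta^2&=z^2(\rho^2-2\eta^2)+2\eta^2(1-z)^2 .
\end{align*}
The second line gives $g>\eta$. The two lines and \eqref{eq:key} give $(gg')^2\le z^2(\rho^2-2\eta^2)\le g^2-2\eta^2$, which is (b).

To prove (c), take $p=0$ and $q=De_1$, where $e_1=(1,0)$, and suppose that $D>2\eta$. Let $x=(\xi,z)\in V_0\cap W_q$, and let $\hat x=(\hat\xi,\hat z)\coloneqq rx/\|x\|$. Then $\hat z\ge1$ and $\|\hat\xi\|^2=\rho^2+1-\hat z^2\le\rho^2$. We claim that
\begin{equation}\label{eq:claim}
\|\hat\xi-\eta e_1\|^2+\tfrac12(\hat z-1)^2<c^2 .
\end{equation}
Substituting the expression for $\|\hat\xi\|^2$ shows that \eqref{eq:claim} is equivalent to each of
\begin{gather}
4\eta(\eta-\hat\xi_1)<(\hat z-1)(\hat z+3),\label{eq:claim2}\\
\|\hat\xi-2\eta e_1\|^2<\rho^2+2(\hat z-1).\label{eq:claim3}
\end{gather}
If $\hat\xi_1>\eta$, then \eqref{eq:claim2} holds. Suppose therefore that $\hat\xi_1\le\eta$.

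Let $\bar x=(\bar\xi,\bar z)\coloneqq x/\min\{z,1\}$. This point lies in $V_0$ and has $\bar z\ge1$, so $\hat x=\lambda\bar x$ with $1\le\lambda\le\hat z$. Both $\xi$ and $\bar\xi$ are multiples of $\hat\xi$ by factors in $(0,1]$, so $\xi_1\le\eta$ and $\bar\xi_1\le\eta$. Since $\xi_1<2\eta<D$,
\[
\|\xi-2\eta e_1\|<\|\xi-q\|\le g(z).
\]
If $z\ge1$, this says that $\|\bar\xi-2\eta e_1\|<\rho$. If $z<1$, then $g(z)^2\le G(z)$ and $\xi=z\bar\xi$. Expanding the square and dividing by $z^2$ gives
\[
\rho^2>\|\bar\xi\|^2+\frac{4\eta(\eta-\bar\xi_1)}{z}\ge\|\bar\xi\|^2+4\eta(\eta-\bar\xi_1)=\|\bar\xi-2\eta e_1\|^2 .
\]
Thus $\|\bar\xi-2\eta e_1\|<\rho$ in both cases. Using $\lambda\|\bar\xi\|^2\le\|\hat\xi\|^2\le\rho^2$ and then \eqref{eq:key},
\begin{align*}
\|\hat\xi-2\eta e_1\|^2&=\lambda\|\bar\xi-2\eta e_1\|^2+(\lambda-1)\big(\lambda\|\bar\xi\|^2-4\eta^2\big)\\
&<\rho^2+2(\lambda-1)(\rho^2-2\eta^2)\le\rho^2+2(\hat z-1).
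\end{align*}
This is \eqref{eq:claim3}, and the claim follows.

Now let $x,x'\in V_0\cap W_q$. Because $\hat z-1$ and $\hat z'-1$ are nonnegative, \eqref{eq:claim} yields
\[
\|\hat x-\hat x'\|^2\le2\|\hat\xi-\eta e_1\|^2+2\|\hat\xi'-\eta e_1\|^2+(\hat z-1)^2+(\hat z'-1)^2<4c^2 .
\]
Both $\hat x$ and $\hat x'$ have norm $r$, and $2c=2r\sin(\beta/2)$. The parallax of $x$ and $x'$ is therefore less than $\beta$, which proves (c).
\end{proof}

The next section converts property (c) into a bound on the rate at which features can be ranged.

\section{Counting Features as They Enter the Footprint}\label{sec:count}
Let $\eta>0$, and let $\xi:[0,L]\to\R^2$ and $R:[0,L]\to(\eta,\infty)$ be Lipschitz. The \emph{footprint} $D(s)$ is the closed disc with center $\xi(s)$ and radius $R(s)$. A \emph{visit} of a point $p$ is a connected component of $\{s:p\in D(s)\}$, and $N(p)$ denotes the number of visits.

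Suppose that certain pairs $(s_1,s_2)$ with $p\in D(s_1)\cap D(s_2)$ are declared \emph{good} for $p$, and that the good triples $(p,s_1,s_2)$ form a $\sigma$-compact set. Let $\mathcal G$ be the set of points $p$ that have a good pair within a single visit. With $(y)_+\coloneqq\max\{y,0\}$, define
\begin{equation}\label{eq:flux}
F_\theta\coloneqq R\int_{-\theta}^{\theta}\big(\|\xi'\|\cos\psi+R'\big)_+\dd\psi,\qquad \varphi\coloneqq\arcsin(\eta/R).
\end{equation}

\begin{lemma}\label{lem:count}
Suppose that $\|p-q\|\le2\eta$ whenever $(s_1,s_2)$ is good for $p$ and $q\in D(s_1)\cap D(s_2)$. Then
\begin{align}
\int_{\R^2}N(p)\dd p&\le\pi R(0)^2+\int_0^LF_\pi\dd s,\label{eq:all}\\
\area(\mathcal G)&\le\pi R(0)^2+\int_0^LF_\varphi\dd s.\label{eq:good}
\end{align}
If $R$ is constant, then $F_\pi=2R\|\xi'\|$ and $F_\varphi=2\eta\|\xi'\|$.
\end{lemma}
\begin{proof}
Let $e_\psi\coloneqq(\cos\psi,\sin\psi)$ and $\Psi(s,\psi)\coloneqq\xi(s)+R(s)e_\psi$. This map is Lipschitz, and its Jacobian is $R|j|$ with $j\coloneqq\langle\xi',e_\psi\rangle+R'$. By the area formula \cite{EG}, for every measurable set $A$ of pairs $(s,\psi)$,
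\begin{equation}\label{eq:areaformula}
\int_{\R^2}\#\big(A\cap\Psi^{-1}(p)\big)\dd p=\int_AR|j|\dd s\dd\psi .
\end{equation}
The pairs at which $\xi$ or $R$ is not differentiable have a null image, and points of that image are discarded.

Visits that begin at $s=0$ account for the term $\pi R(0)^2$. If a visit of $p$ begins at $s>0$, then $p=\Psi(s,\psi)$ for some $\psi$. The function $R-\|p-\xi\|$ vanishes at $s$ and is negative along a sequence increasing to $s$. Its derivative at $s$, which is $j(s,\psi)$, is thus nonnegative. Applying \eqref{eq:areaformula} to the set $\{j\ge0\}$ proves \eqref{eq:all}.

For \eqref{eq:good}, let $A$ consist of the pairs $(s,\psi)$ for which $p=\Psi(s,\psi)$ stays in the footprint during some interval $[s,s_p]$ that contains a good pair for $p$. This set is a projection of a $\sigma$-compact set, so it is measurable. Almost every point of $\mathcal G\setminus D(0)$ lies in $\Psi(A\cap\{j\ge0\})$. Writing $A_s\coloneqq\{\psi:(s,\psi)\in A\}$, we obtain
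\begin{equation}\label{eq:slices}
\area(\mathcal G)\le\pi R(0)^2+\int_0^LR\int_{A_s}(j)_+\dd\psi\dd s .
\end{equation}

Let $p$ and $q$ correspond to two angles in $A_s$, labeled so that $s_p\le s_q$. The point $q$ is in the footprint at both times of the good pair for $p$, so $\|p-q\|\le2\eta=2R\sin\varphi$. Hence $A_s$ has angular diameter at most $2\varphi<\pi$. If $A_s$ is nonempty, the open $(\pi/2-\varphi)$-neighborhoods of $A_s$ and $A_s+\pi$ in the circle are disjoint, and each has measure at least $|A_s|+\pi-2\varphi$. It follows that $|A_s|\le2\varphi$. Among sets of measure at most $2\varphi$, the integral of $(j)_+$ is largest on the arc of length $2\varphi$ centered at the direction of $\xi'$. Inequality \eqref{eq:good} now follows from \eqref{eq:slices}. The last statement is immediate from \eqref{eq:flux}.
\end{proof}

The next section combines the two lemmas and shows that the resulting bounds are attained.

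\section{Optimal Sweep Widths and Dwell Time}\label{sec:plane}
The optimal paths are built from parallel lines by means of the following elementary fact.

\begin{lemma}\label{lem:raster}
Let $0<c<\rho$ and $\eta=\sqrt{\rho^2-c^2}$, and consider any circle of radius $\rho$ in a plane ruled by equally spaced parallel lines. If the spacing is $2\eta$, some line cuts a chord of length at least $2c$. If the spacing is $\rho+\eta$ and $\eta\ge\rho/2$, the lines meet the circle in two points at distance at least $2c$.
\end{lemma}
\begin{proof}
A line within distance $\eta$ of the center cuts a chord of length at least $2c$, which proves the first statement. For the second, suppose that there is no such line. The nearest lines on the two sides of the center are then both at distances in $(\eta,\rho)$. Let $\chi\coloneqq\arccos(\eta/\rho)\le\pi/3$. The two lines meet the circle at polar angles $\pm\chi_1$ and $\pi\pm\chi_2$, where $\chi_1,\chi_2\in(0,\chi)$. The points at the angles $\chi_1$ and $\pi+\chi_2$ are separated by the angle $\pi-|\chi_1-\chi_2|\ge\pi-\chi\ge2\chi$. Their distance is at least $2\rho\sin\chi=2c$.
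\end{proof}

A \emph{raster} is a path made of parallel passes at altitude $r\cos\alpha$, spaced $w$ apart and joined at their ends. The following theorem is the main result of the paper.

\begin{theorem}\label{thm:plane}
Let Assumption~\ref{ass:angles} hold, together with \eqref{eq:lc} in the case of loop closure. The set $\mathcal R$ of features in a plane that are ranged by any $m$ rectifiable paths in $\R^3$ of total length $L$ satisfies
\begin{equation}\label{eq:main}
\area(\mathcal R)\le wL+5mr^2 .
\end{equation}
The coefficient $w$ is optimal. More precisely, the infimum $L^*$ of the lengths of paths that range an unobstructed $\ell_1\times\ell_2$ rectangle satisfies
\begin{equation}\label{eq:rectangle}
\ell_1\ell_2-5r^2\le wL^*\le(\ell_1+4r)(\ell_2+4r),
\end{equation}
and a raster meets the upper bound.
\end{theorem}
\begin{proof}
Parametrize one path by arc length as $(\xi(s),z(s))$, and let $R\coloneqq g(z)$. Call a pair good for $p$ if both positions lie in $V_p$ and their parallax is at least $\beta$. The good triples with both altitudes at least $1/k$ form a compact set for each $k\ge1$. By Lemma~\ref{lem:geometry}(a) and (c), Lemma~\ref{lem:count} applies.

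Write $h\coloneqq\|\xi'\|$ and $u\coloneqq R'$. Almost everywhere, $h^2+(z')^2=1$, and $u=0$ unless $z\in(z_0,1)$. In the latter case, Lemma~\ref{lem:geometry}(b) gives
\begin{equation}\label{eq:ubound}
u^2\le(z')^2\cos2\varphi .
\end{equation}

\emph{Tracking.} In all cases, $|u|\le\cos\varphi\le\cos\psi$ for $|\psi|\le\varphi$. Therefore
\begin{equation}\label{eq:calib1}
F_\varphi-2\varphi Ru=R\int_{-\varphi}^{\varphi}\max\{h\cos\psi,-u\}\dd\psi\le2R\sin\varphi=2\eta .
\end{equation}
Since $\varphi$ depends only on $R$, the subtracted term is an exact derivative, and
\[
\int_0^L2\varphi Ru\dd s=\int_{R(0)}^{R(L)}2y\arcsin(\eta/y)\dd y\le\tfrac{\pi}{2}\rho^2 .
\]
By \eqref{eq:good}, $\area(\mathcal G)\le2\eta L+\frac{3\pi}{2}\rho^2$. Since $V_p\subset W_p$, every feature that this path ranges by tracking belongs to $\mathcal G$. Summing over the paths and using $\frac{3\pi}{2}\rho^2<5r^2$ proves \eqref{eq:main} with $w=\wtr$.

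\emph{Loop closure.} We claim that, almost everywhere,
\begin{equation}\label{eq:calib2}
(F_\pi-\pi Ru)+(F_\varphi-2\varphi Ru)\le2R+2\eta .
\end{equation}
If $u=0$, the left side is $(2R+2\eta)h$. Otherwise, \eqref{eq:ubound} holds. Together with $\sin\varphi\ge\eta/\rho\ge1/2$, it gives $\pi/6\le\varphi<\pi/4$ and $h^2+2u^2\le1$. Note also that
\begin{equation}\label{eq:abs}
F_\pi-\pi Ru=\frac R2\int_{-\pi}^{\pi}|h\cos\psi+u|\dd\psi .
\end{equation}

Suppose first that $|u|<h$, and let $y\coloneqq|u|/h$. Then \eqref{eq:abs} equals $2RhQ(y)$, where
\[
Q(y)\coloneqq\sqrt{1-y^2}+y\arcsin y=1+\int_0^y\arcsin y'\dd y' .
\]
The function $Q$ is a power series in $y^2$ with nonnegative coefficients, and $Q(1)=\pi/2$. Hence $Q(y)\le1+(\pi/2-1)y^2\le\sqrt{1+2y^2}$ on $[0,1]$. Thus \eqref{eq:abs} is at most $2R\sqrt{h^2+2u^2}\le2R$, and \eqref{eq:calib2} follows from \eqref{eq:calib1}.

Suppose next that $|u|\ge h$. Then \eqref{eq:abs} equals $\pi R|u|$, and the integrand in \eqref{eq:calib1} is at most $|u|$. The left side of \eqref{eq:calib2} is thus at most $R(\pi+2\varphi)\sqrt{\cos2\varphi}$. The factor multiplying $R$ has logarithmic derivative $2/(\pi+2\varphi)-\tan2\varphi<0$ on $[\pi/6,\pi/4)$, and its value at $\pi/6$ is $4\pi/(3\sqrt2)<3$. Since $3R\le2R+2\eta$, the claim holds in this case as well.

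The subtracted terms in \eqref{eq:calib2} again form an exact derivative, whose integral is at most $\pi\rho^2$. Adding \eqref{eq:all} and \eqref{eq:good}, and using $R\le\rho$, gives
\begin{equation}\label{eq:sum}
\int_{\R^2}N\dd p+\area(\mathcal G)\le2(\rho+\eta)L+3\pi\rho^2 .
\end{equation}
Let $N_i$ and $\mathcal G_i$ refer to the $i$-th path, and let $p\in\mathcal R$. Either the two views of $p$ belong to different visits, possibly on different paths, or they belong to one visit and $p\in\mathcal G_i$ for some $i$. In both cases,
\begin{equation}\label{eq:two}
\sum_i\big(N_i(p)+\mathbf 1_{\mathcal G_i}(p)\big)\ge2 .
\end{equation}
Integrating \eqref{eq:two} over $\mathcal R$ and applying \eqref{eq:sum} to each path proves \eqref{eq:main} with $w=\rho+\eta=\wlc$.

\emph{Optimality.} At altitude $r\cos\alpha$, a feature is visible from a disc of radius $\rho$. Points on the rim of this disc are at distance $r$ from the feature, so two of them that are at least $2c$ apart have parallax at least $\beta$. By Lemma~\ref{lem:raster}, a raster of $\lceil\ell_1/w\rceil+1$ passes, each of length $\ell_2+2r$, ranges the rectangle in the required mode. Since $w\le2r$, its length is at most $(\ell_1/w+2)(\ell_2+4r)$. This gives the upper bound in \eqref{eq:rectangle}, and \eqref{eq:main} gives the lower bound.
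\end{proof}

\begin{remark}
If features only have to be seen, the sweep width is $2r\sin\alpha$. The width $\wlc$ is the average of this value and $\wtr$, so loop closure recovers exactly half of the loss. Since \eqref{eq:main} allows the two views to come from different deputies, a stereo formation has no better rate per unit of total length than one deputy with loop closure.
\end{remark}

An observer such as the one in \cite{Ogri} also needs each track to last for a minimum time. The next result shows that this requirement has no leading-order cost up to an explicit threshold.

\begin{corollary}\label{cor:dwell}
Let Assumption~\ref{ass:angles} hold, and let the speed be at most $v$. Suppose that every feature of the rectangle must be ranged by a track of duration at least $\tau$, where $v\tau\le2r\sin(\beta/2)$. Then the least inspection time $T^*$ satisfies \eqref{eq:rectangle} with $w=\wtr$ and with $vT^*$ in place of $L^*$.
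\end{corollary}
\begin{proof}
The lower bound follows from \eqref{eq:main}. On the raster, every feature is tracked along a chord of length at least $2r\sin(\beta/2)$, which takes a time of at least $\tau$ at speed $v$.
\end{proof}

\begin{remark}\label{rem:beyond}
Under \eqref{eq:lc}, loop closure improves the sweep width by a factor of at most $3/2$. Without \eqref{eq:lc}, the gain can be arbitrarily large, as a classical additive basis shows. Fix $\alpha\le\pi/4$ and let $\beta\uparrow2\alpha$, so that $\eta\to0$. Let $k$ be the largest integer with $(k^2+1)\eta\le\rho$. At altitude $r\cos\alpha$, fly the passes with abscissae $j\eta$, where $j$ is a multiple of $k$ or has a residue in $[0,k)$ modulo $k^2$. Their mean spacing is at least $k\eta/2=(k/4)\wtr$.

For a feature with abscissa $p_1$, the integer nearest to $2p_1/\eta$ is a sum of two such indices, both within $(k^2+1)/2$ of $p_1/\eta$. The signed offsets of the two passes then satisfy $|y_1|,|y_2|\le\rho/2$ and $|y_1+y_2|\le\eta/2$. These passes meet the rim at two points separated by the angle
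\[
\pi-|\arcsin(y_1/\rho)+\arcsin(y_2/\rho)|\ge\pi-2\arcsin(\eta/\rho)=2\chi ,
\]
so the feature is ranged. The optimal width for loop closure when \eqref{eq:lc} fails is not determined in this paper.
\end{remark}

The next section passes from a plane to a general chief satellite.

\section{Optimal Inspection under Keep-Out and Illumination Constraints}\label{sec:general}
\subsection{Shortest Inspection Paths}
Two limits are considered in which the footprint is small compared with the chief satellite. Each has its own admissible positions and its own \emph{workload measure} $\mu$ on $E$.

\emph{Regime A (close range).} The angles are fixed and satisfy Assumption~\ref{ass:angles}, and $r\to0$. A position is admissible if $\dist(x,K)\ge\delta r$, where $\delta\in(0,\cos\alpha)$ is fixed. The measure $\mu$ is surface area. For loop closure, \eqref{eq:lc} is assumed to be strict.

\emph{Regime B (narrow cone).} The chief is convex with $C^2$ boundary and principal curvatures $\kappa_1,\kappa_2\ge0$. A position is admissible if $a_{\min}\le\dist(x,K)\le a_{\max}$, where $0<a_{\min}\le a_{\max}<r$ are fixed. The ratio $\beta/\alpha\in(0,2)$ is fixed, and $\alpha\to0$. For loop closure, $\beta/\alpha<\sqrt3$ is assumed. The workload is
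\begin{equation}\label{eq:mu}
\mathrm d\mu\coloneqq r\min_{a_{\min}\le a\le a_{\max}}\frac{(1+a\kappa_1)(1+a\kappa_2)}{a}\dd A .
\end{equation}

In both regimes, $w\to0$. The word \emph{eventually} means for all sufficiently small $r$ in Regime A and for all sufficiently small $\alpha$ in Regime B. Fix a base point $x_0\notin K$ that is eventually admissible.

\begin{lemma}\label{lem:transfer}
Let Assumption~\ref{ass:chief} hold. Fix $\epsilon>0$, an integer $m\ge1$, and a compact set $B\subset E$. In either regime and either mode, the following statements hold eventually.
\begin{enumerate}
\item[(a)] If $m$ admissible paths of total length $L$ range the set $\mathcal R\subset E$, then $\mu(\mathcal R)\le(1+\epsilon)wL+\epsilon$.
\item[(b)] Some closed admissible path through $x_0$, of length at most $(\mu(B)+\epsilon)/w$, ranges all of $B$.
\end{enumerate}
\end{lemma}
\begin{proof}
It suffices to prove the statements with $O(\epsilon)$ in place of $\epsilon$, for small $\epsilon$. A fine cubical grid whose walls carry no area cuts any compact subset of $E$ into finitely many compact \emph{patches} of small diameter, whose measures add.

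\emph{Regime A.} If the grid is fine enough, then near each patch $\partial K$ coincides with the graph of an $\epsilon$-Lipschitz function $f$ defined on a tangent plane. The shear $\Theta(\xi,z)\coloneqq(\xi,z-f(\xi))$ flattens the patch. Both $\Theta$ and its inverse change every difference of two points by at most $\epsilon$ times its length, and $\nu$ is within the angle $\epsilon$ of the vertical. These maps therefore change lengths and areas by a factor $1+O(\epsilon)$, and viewing angles and parallaxes by $O(\epsilon)$.

For (a), shrink the patches of $E$ to disjoint compact sets that omit an area of at most $\epsilon$. Choose $\ell>0$ so that their closed $2\ell$-neighborhoods are disjoint, and let $r<\ell$. For each patch, retain the maximal subarcs of the paths that lie in its neighborhood and come within $r$ of it. A retained arc is either a whole path or has length at least $\ell$, so there are at most $L/\ell+m$ in total. Every view and every track of a feature of the patch lies on a retained arc.

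Apply $\Theta$, and then Theorem~\ref{thm:plane} with the parameters $\alpha+C\epsilon$, $\beta-C\epsilon$, and $(1+\epsilon)r$, for a suitable constant $C$. These parameters satisfy the hypotheses of that theorem. Summing over the patches gives
\[
\mu(\mathcal R)\le\epsilon+(1+O(\epsilon))wL+O(r^2)(L/\ell+m).
\]
Since $w$ is proportional to $r$, statement (a) follows.

For (b), cover each flattened patch of $B$ by finitely many small squares that meet it, with a total excess area of at most $\epsilon$ over all patches. Above each square, fly the preimage under $\Theta$ of the raster for the parameters $\alpha-C\epsilon$, $\beta+C\epsilon$, and $(1-C\epsilon)r$. The raster construction does not use $\beta\le\pi/2$, and the strict inequalities that it does use persist for small $\epsilon$. The altitude is $(1-O(\epsilon))r\cos\alpha$, so the path is eventually admissible and its lines of sight are unobstructed. By the raster bound in \eqref{eq:rectangle}, the total length is eventually at most $(\mu(B)+O(\epsilon))/w$. Raise the ends of each raster to a small fixed height, and join them to $x_0$ within a fixed compact subset of $\R^3\setminus K$. This adds a length that is bounded as $r\to0$, which proves (b).

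\emph{Regime B.} Let $P_p$ be the orthogonal projection onto $\nu(p)^\perp$. If $a\in[a_{\min},a_{\max}]$ and $x-p-a\nu(p)=O(\alpha)$, then
\begin{equation}\label{eq:direction}
\frac{x-p}{\|x-p\|}=\nu(p)+\frac1aP_p\big(x-p-a\nu(p)\big)+O(\alpha^2).
\end{equation}
The map $p\mapsto p+a\nu(p)$ sends $\partial K$ onto the parallel surface at altitude $a$, with Jacobian $(1+a\kappa_1)(1+a\kappa_2)$.

For (a), cut the paths into at most $\epsilon L/\alpha+m$ pieces of length at most $\alpha/\epsilon$. Consider a piece that starts at $q+a\nu(q)$, where $q\in\partial K$. If $p$ is visible from a point $x$ of this piece, then $x$ is within $O(\alpha)$ of a point $p+a'\nu(p)$ with $a'>0$. The distance to $K$ and the nearest-point map onto $K$ are $1$-Lipschitz, so $a'-a$ and $p-q$ are $O(\alpha)$, uniformly for fixed $\epsilon$. Hence \eqref{eq:direction} holds with $P_q$ in place of $P_p$.

Use $\Phi(p)\coloneqq P_q(p+a\nu(p))$ as a chart near $q$. It is eventually injective on the features visible from the piece, and by \eqref{eq:mu} the density of $\mu$ there is at most $(1+\epsilon)r/a$ in this chart. Let $\rho_*\coloneqq(1+\epsilon)a\alpha$ and $c_*\coloneqq(1-\epsilon)a\beta/2$. By \eqref{eq:direction}, visibility eventually implies $\|P_qx-\Phi(p)\|\le\rho_*$, and a parallax of at least $\beta$ between two views on the piece implies $\|P_qx-P_qx'\|\ge2c_*$.

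Apply Lemma~\ref{lem:count} with $\xi=P_qx$ and $R\equiv\rho_*$, calling a pair good if its centers are at least $2c_*$ apart. Its hypothesis holds with $\eta_*\coloneqq\sqrt{\rho_*^2-c_*^2}$, because the intersection of two such discs has diameter at most $2\eta_*$. A feature ranged by tracking either lies in $\Phi^{-1}(\mathcal G)$ for some piece or is visible from the start of a piece. A feature ranged with loop closure satisfies \eqref{eq:two}, with the sum taken over the pieces from which it is visible. Eventually, $2\eta_*r/a\le(1+O(\epsilon))\wtr$ and $(\rho_*+\eta_*)r/a\le(1+O(\epsilon))\wlc$. In both modes, it follows that
\[
\mu(\mathcal R)\le(1+O(\epsilon))wL+C\alpha^2(\epsilon L/\alpha+m),
\]
where $C$ does not depend on $\epsilon$. Since $w/\alpha$ has a positive limit, (a) follows.

For (b), choose on each patch of $B$ an altitude $a$ that attains the minimum in \eqref{eq:mu} at one of its points. For a fine grid, the image of the patch on the parallel surface has area at most $(1+\epsilon)a/r$ times the workload of the patch, and that surface is an $\epsilon$-Lipschitz graph near the image. Cover the projection of the image by squares as in Regime A. Rule them according to Lemma~\ref{lem:raster}, with radius $(1-C\epsilon)a\alpha$ and half-chord $(1+C\epsilon)a\beta/2$, and lift the passes to the parallel surface. By \eqref{eq:direction}, the lifted passes eventually range the patch, and convexity excludes occlusion. The spacing is $(1-O(\epsilon))aw/r$, so the total length is eventually at most $(\mu(B)+O(\epsilon))/w$. Connections to $x_0$ within the admissible shell add a bounded length.
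\end{proof}

\begin{theorem}\label{thm:length}
Let Assumption~\ref{ass:chief} hold, and fix $m\ge1$. Let $L^*$ be the infimum of the total length of $m$ admissible paths that range all of $E$. In either regime and either mode,
\begin{equation}
wL^*\to\mu(E).
\end{equation}
The limit is the same if the paths must start and end at $x_0$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:transfer} with $\mathcal R=B=E$, and let $\epsilon\to0$.
\end{proof}

\begin{remark}
In Regime B, the best altitude is $(\kappa_1\kappa_2)^{-1/2}$, clipped to $[a_{\min},a_{\max}]$. It depends neither on $\beta$ nor on the mode. Where no clipping occurs, the density in \eqref{eq:mu} is $r(\sqrt{\kappa_1}+\sqrt{\kappa_2})^2$.
\end{remark}

\subsection{Least Speed under a Moving Sun}\label{sec:sun}
From here on, a feature counts as visible only while it is lit. Let $v^*$ be the infimum of the speed limits under which $m$ deputies that start at $x_0$ can range all of $E$ along admissible paths during $[0,T]$. Define
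\begin{equation}\label{eq:Gamma}
\Gamma\coloneqq\sup_J\frac{\mu(\{p\in E:I(p)\subset J\})}{|J|},
\end{equation}
where $J$ runs over finite unions of closed subintervals of $[0,T]$ with total length $|J|>0$. The following theorem shows that this ratio determines the speed to leading order.

\begin{theorem}\label{thm:sun}
Let Assumptions~\ref{ass:chief} and~\ref{ass:sun} hold, and fix $m$ and $T$. Then $0<\Gamma<\infty$ and, in either regime and either mode,
\begin{equation}
m\,w\,v^*\to\Gamma .
\end{equation}
\end{theorem}
\begin{proof}
By openness and compactness, there is $\tau_0>0$ such that every $I(p)$ contains an interval of length $\tau_0$. Hence $\mu(E)/T\le\Gamma\le\mu(E)/\tau_0$.

For the lower bound, let $J$ have $k$ components. At speed at most $v$, the features with $I(p)\subset J$ are ranged by $mk$ paths of total length at most $mv|J|$. Lemma~\ref{lem:transfer}(a) shows that $\liminf mwv^*$ is at least the ratio in \eqref{eq:Gamma}, and hence at least $\Gamma$.

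For the upper bound, fix $\epsilon>0$ and divide $[0,T]$ into closed slots of equal length $\Delta$. Call a slot \emph{available} for $p$ if it is contained in $I(p)$. For a union of slots $U$, let $E_U$ be the set of features all of whose available slots lie in $U$. We first show that, for small $\Delta$,
\begin{equation}\label{eq:hall}
\mu(E_U)\le(\Gamma+\epsilon)|U|\quad\text{for every }U .
\end{equation}
Let $E^\tau$ be the set of features for which all components of $I(p)$ have length at least $\tau$. This set is Borel, and it increases to $E$ as $\tau\downarrow0$. Take $4\Delta\le\tau\le\tau_0$. Then every feature has an available slot, and $|U|\ge\tau_0/2$ whenever $E_U$ is nonempty.

If $p\in E_U\cap E^\tau$, each component of $I(p)$ lies within $\Delta$ of a component of $U$ of length at least $\tau/2$. There are at most $2T/\tau$ such components of $U$. Enlarging each by $\Delta$ at both ends, within $[0,T]$, gives a set $J$ that contains $I(p)$ for all these features. Thus
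\[
\mu(E_U)\le\Gamma\big(|U|+4T\Delta/\tau\big)+\mu(E\setminus E^\tau).
\]
Choosing first $\tau$ and then $\Delta$ small proves \eqref{eq:hall}.

Group the features into finitely many classes according to their available slots. The supply--demand theorem \cite{Gale} states that supplies can be distributed along the edges of a finite bipartite graph, within given capacities, if every set of sources has a total supply no larger than the total capacity of its neighbors. By \eqref{eq:hall}, this condition holds when each class supplies its workload and each slot has capacity $(\Gamma+\epsilon)\Delta$. Since $\mu$ has no atoms, $E$ can then be partitioned into Borel sets $A_{ij}$ such that slot $i$ is available on $A_{ij}$ and $\mu(A_{ij})\le(\Gamma+\epsilon)\Delta/m$, for $j=1,\dots,m$.

The set on which a given slot is available is relatively open in $E$. Each $A_{ij}$ is therefore contained in a relatively open set, of measure at most $(\Gamma+2\epsilon)\Delta/m$, on which slot $i$ is available. Shrink this finite open cover of $E$ to a cover by compact sets $B_{ij}$. By Lemma~\ref{lem:transfer}(b), $B_{ij}$ is eventually ranged by a closed path through $x_0$ of length at most $(\Gamma+3\epsilon)\Delta/(mw)$. Deputy $j$ flies this path during slot $i$, throughout which $B_{ij}$ is lit. Hence $\limsup mwv^*\le\Gamma+3\epsilon$.
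\end{proof}

\begin{corollary}\label{cor:symmetric}
Under the hypotheses of Theorem~\ref{thm:sun}, suppose that $K$ is convex, that $K$ and $E$ are rotationally symmetric about the orbit normal, and that $T>\pi/n$. Then $\Gamma=\mu(E)/T$, so illumination has no leading-order cost.
\end{corollary}
\begin{proof}
The window $I(p)$ depends only on the longitude of $\nu(p)$, which is uniformly distributed under $\mu$. Choose an integer $k\ge1$ with $|2\pi k-nT|\le\pi$. To each $t\in(0,T)$, assign the longitude $\theta_s(T/2)-2\pi k(t-T/2)/T$. It differs from $\theta_s(t)$ by less than $\pi/2$, so it is lit at time $t$. This assignment carries the uniform distribution of times to the uniform distribution of longitudes. If $I(p)\subset J$, all times assigned to the longitude of $\nu(p)$ lie in $J$. Such features therefore carry at most the fraction $|J|/T$ of the workload.
\end{proof}

\section{Numerical Example and Discussion}\label{sec:example}
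Table~\ref{tab:widths} evaluates \eqref{eq:widths} at $\alpha=\pi/3$, where \eqref{eq:lc} is strict for all $\beta\le\pi/2$. The raster is flown at altitude $r/2$. The last two columns give the leading-order increase in path length over an inspection that only sees each feature, for which the width is $\sqrt3\,r$.

\begin{table}[h]
\centering
\caption{Optimal sweep widths for $\alpha=\pi/3$}
\label{tab:widths}
\begin{tabular}{ccccc}
\toprule
$\beta$&$\wtr/r$&$\wlc/r$&Increase with tracking&Increase with loop closure\\
\midrule
$30^\circ$&$1.653$&$1.692$&$4.8\%$&$2.3\%$\\
$60^\circ$&$1.414$&$1.573$&$22.5\%$&$10.1\%$\\
$90^\circ$&$1.000$&$1.366$&$73.2\%$&$26.8\%$\\
\bottomrule
\end{tabular}
\end{table}

A small parallax is inexpensive, since the loss of width is of order $\beta^2$. Loop closure matters most when a large parallax is required.

For a spherical chief of radius $r_c$ in Regime B, the best altitude is $r_c$, provided that it is admissible. Theorem~\ref{thm:length} then gives the leading-order lengths
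\[
\frac{8\pi r_c}{\sqrt{\alpha^2-\beta^2/4}}\quad\text{with tracking},\qquad
\frac{16\pi r_c}{\alpha+\sqrt{\alpha^2-\beta^2/4}}\quad\text{with loop closure}.
\]
The scenario simulated in \cite{Ogri} combines a small sphere, a wide cone, and a long sensing range. It belongs to neither regime, and no optimal length is claimed for it.

\section{Conclusion}\label{sec:conclusion}
This paper finds the largest rate, per unit of path length, at which a monocular camera can range a planar surface. The result covers all rectifiable paths in space and any number of deputies. It holds for continuous tracking under Assumption~\ref{ass:angles}, and for loop closure under the further condition \eqref{eq:lc}. Straight and level passes attain the rate in both cases, and in the case of tracking they guarantee in advance a parallax and a dwell time for every feature. In the close-range and narrow-cone limits, the same widths determine the shortest inspection of a general chief satellite and the least speed under a moving Sun.

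Several problems remain open. One is the optimal width for loop closure beyond \eqref{eq:lc}, where Remark~\ref{rem:beyond} points to a connection with thin additive bases. Another is the optimal strategy for dwell times above the threshold of Corollary~\ref{cor:dwell}. A third is to obtain matching bounds for fuel under the orbital dynamics.

\begin{thebibliography}{99}
\bibitem{Ogri} T.~E. Ogri, M.~Qureshi, Z.~I. Bell, W.~A. Makumi, K.~Volle, and R.~Kamalapurkar, ``A switched systems approach to image-based feature tracking for autonomous satellite inspection,'' arXiv preprint, 2025.
\bibitem{Nakka} Y.~K. Nakka, W.~H\"onig, C.~Choi, A.~Harvard, A.~Rahmani, and S.-J. Chung, ``Information-based guidance and control architecture for multi-spacecraft on-orbit inspection,'' \emph{J. Guid. Control Dyn.}, vol.~45, no.~7, 2022.
\bibitem{vanWijk} D.~van Wijk, K.~Dunlap, M.~Majji, and K.~L. Hobbs, ``Deep reinforcement learning for autonomous spacecraft inspection using illumination,'' in \emph{Proc. AAS/AIAA Astrodyn. Spec. Conf.}, 2023.
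\bibitem{Carer} C.~Carer and A.~Abdin, ``Chance-constrained inspection viewpoint sequencing for on-orbit servicing via safe reinforcement learning,'' arXiv:2610.41639, 2026.
\bibitem{Valluri} S.~R. Valluri and B.~Riviere, ``Illumination-aware active perception for spacecraft inspection,'' arXiv:2610.22335, 2026.
\bibitem{Huc} P.~Francesch Huc and S.~D'Amico, ``Monocular navigation relative to unknown spacecraft using a transformer-aided Kalman filter,'' arXiv:2610.07231, 2026.
\bibitem{Hotelling} H.~Hotelling, ``Tubes and spheres in $n$-spaces, and a class of statistical problems,'' \emph{Amer. J. Math.}, vol.~61, pp.~440--460, 1939.
\bibitem{JS} I.~Johnstone and D.~Siegmund, ``On Hotelling's formula for the volume of tubes and Naiman's inequality,'' \emph{Ann. Statist.}, vol.~17, pp.~184--194, 1989.
\bibitem{GW} M.~Ghomi and J.~Wenk, ``Shortest closed curve to inspect a sphere,'' \emph{J. Reine Angew. Math.}, vol.~781, pp.~57--84, 2021.
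\bibitem{AFM} E.~M. Arkin, S.~P. Fekete, and J.~S.~B. Mitchell, ``Approximation algorithms for lawn mowing and milling,'' \emph{Comput. Geom.}, vol.~17, pp.~25--50, 2000.
\bibitem{Stefas} N.~Stefas, P.~A. Plonski, and V.~Isler, ``Approximation algorithms for tours of orientation-varying view cones,'' Univ. Minnesota, Tech. Rep. 18-005, 2018.
\bibitem{Peng} C.~Peng and V.~Isler, ``View selection with geometric uncertainty modeling,'' in \emph{Proc. Robot. Sci. Syst.}, 2018.
\bibitem{Gale} D.~Gale, ``A theorem on flows in networks,'' \emph{Pacific J. Math.}, vol.~7, pp.~1073--1082, 1957.
\bibitem{Horn} W.~A. Horn, ``Some simple scheduling algorithms,'' \emph{Naval Res. Logist. Quart.}, vol.~21, pp.~177--185, 1974.
\bibitem{EG} L.~C. Evans and R.~F. Gariepy, \emph{Measure Theory and Fine Properties of Functions}. Boca Raton, FL, USA: CRC Press, 1992.
\end{thebibliography}
\end{document}
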